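# Exact Limits of Distributed Mean Estimation with Side Information for Large Client Groups: A Fractional Coloring Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-round mean estimation problem of Liang and Wu, in which bounds are known on the distance from each client's vector to the server's side information and to the other clients' vectors. We fix a rate of $R$ bits per coordinate, let the inputs range over all of $\mathbb R^d$, and take both the number of clients $n$ and the ratio $d/\ln n$ large. We prove a lower bound on the error of every protocol, for arbitrary distance bounds. When the clients form large groups that share their distance bounds, a new protocol attains it, including the leading constant. For such groups this determines exactly when pairwise distances help. For example, if all finite distance bounds are equal and join the groups adjacent in a graph, they lower the leading constant if and only if the graph's fractional chromatic number exceeds $4^R+1$. A nearest-neighbor formula gives the leading constant for large groups within a factor of 2. For $R\ge\log_4 3$, approximating the minimax error within any smaller factor is NP-hard.

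## I. Introduction

Distributed training repeatedly averages high-dimensional vectors held by different clients, and the bits spent on this step often limit its speed. Suresh et al. [3] found the order of the error for bounded vectors. Mayekar, Suresh and Tyagi [2] let the server use side information. Other schemes exploit a single global measure of how close the clients' vectors are [4]–[6].

Liang and Wu [1] allow a separate distance bound for each pair of clients. Their server decodes along *chains*, using one client's estimate as side information for the next. They prove an upper bound on the error, select chains greedily, and give a sufficient region in which their bound improves on [2]. This leaves three questions. How much can pairwise distances save? Where exactly do they save anything? Can the saving be computed efficiently? The lower bound in [2] does not allow pairwise constraints. We know of no earlier sharp answer to these questions.

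Information theory has long treated coding with decoder side information [7], including side information of uncertain quality [8], [9]. In [1] all distance bounds are known, so this uncertainty appears to be absent. We show that it governs the problem. A bound between two groups limits the *sum* of their squared spreads, and no client knows how that sum is split. The groups that take more than half of it form an independent set, which is how coloring enters.

Our results hold at a fixed rate, for unrestricted inputs, with $n$ and $d/\ln n$ large:

1. We bound the error of all protocols from below, and match the bound when the clients form large groups (Theorem 2).
2. For large groups, we give a necessary and sufficient condition for pairwise distances to lower the leading constant (Theorem 3).
3. We determine this constant within a factor of 2 by a nearest-neighbor formula, and exactly for distance bounds given by a graph (Theorems 4 and 5).
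4. We show that beating the factor of 2 is NP-hard for $R\ge\log_43$, and that achieving a factor of $1.86$ is NP-hard at every rate (Theorem 6).

## II. Problem Setting

Client $i\in[n]$ holds $x_i\in\mathbb R^d$. The server alone holds $y_1,\dots,y_n\in\mathbb R^d$, and it wants $\bar x=\frac1n\sum_i x_i$. The only restriction on the inputs is

$$\|x_i-y_i\|\le\Delta_i,\qquad \|x_i-x_j\|\le\Delta_{ij}\quad(i\ne j).\tag{1}$$

All parties know these bounds, which we call the *profile*. We scale so that $\Delta_i\le1$, and allow $\Delta_{ij}=\Delta_{ji}\in[0,\infty]$.

In a protocol $\pi$, Client $i$ sends one $r$-bit message $m_i=\Psi_i(x_i,U)$, where $U$ is shared randomness. Private coins may be included in $U$. The server computes $\hat{\bar x}$ from the messages, $\boldsymbol y$ and $U$. The minimax mean squared error (MSE) is

$$\mathcal E^*=\inf_\pi\mathcal E_\pi,\qquad \mathcal E_\pi=\sup_{\boldsymbol x,\boldsymbol y\text{ satisfying }(1)}\mathbb E\|\hat{\bar x}-\bar x\|^2 .$$

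Throughout, $R>0$ is fixed and

$$r=\lfloor Rd\rfloor,\qquad A=4^R.$$

A profile is **$t$-grouped** if the clients can be partitioned into groups of size at least $t$ so that $\Delta_i$ and $\Delta_{ij}$ depend only on the groups of $i$ and $j$. The number of groups is arbitrary. Members of a group need not hold equal or nearby vectors.

We write $\mathcal N(v)$ for the centered Gaussian law on $\mathbb R^d$ with covariance $(v/d)I$, and $a_+=\max\{a,0\}$. For a graph $G$, let $\mathrm{STAB}(G)$ be the convex hull of the indicator vectors of its independent sets. The fractional chromatic number $\chi_f(G)$ is the least $\chi$ with $(1/\chi,\dots,1/\chi)\in\mathrm{STAB}(G)$.

## III. Previous Work

The following bounds are quoted for comparison only.

**Theorem 1 (upper bounds stated in [2] and [1]).** *Let $\Lambda=\lceil\log_2(2+\sqrt{12\ln n})\rceil$ and $2\Lambda\le r\le d$. Then*

$$\mathcal E^*\le(79\Lambda+26)\frac{d}{n^2r}\sum_i\Delta_i^2 .\tag{2}$$

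*A choice of chains defines costs $D_i\ge0$ recursively. If $\sum_iD_i<\sum_i\Delta_i^2$, the right side can be lowered by $\frac{\Lambda d}{8n^2r}\sum_i(\Delta_i^2-D_i)$.*

The reduction is less than $1/632$ of (2). For a two-client chain $y_j\to x_j\to x_i$, the improvement region $\mathcal R_2$ of [1] requires both $\Delta_j$ and $\Delta_{ji}$ to be $O(\Delta_i/\sqrt n)$.

Our proofs use three known tools.

*1) Gaussian concentration.* There is an absolute constant $c_0>0$ such that, for fixed $a\in\mathbb R^d$, $z\sim\mathcal N(v)$ and $0<\xi<1$,

$$\Pr\Big(\big|\|a+z\|^2-\|a\|^2-v\big|>\xi(\|a\|^2+v)\Big)\le4e^{-c_0\xi^2d}.\tag{3}$$

*2) Poisson matching.*

**Lemma 1 (Li and Anantharam [10]).** *Let $\mu$ be a $\sigma$-finite measure on a Polish space. A single Poisson process defines a sample $\tilde U_P\sim P$ for every probability measure $P\ll\mu$, such that for any two such measures $P,Q$,*

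$$\Pr(\tilde U_Q\ne\tilde U_P\mid\tilde U_P)\le\frac{dP/d\mu}{dQ/d\mu}(\tilde U_P)\quad\text{almost surely.}$$

*3) Hardness of almost coloring.* The 2-to-2 Games Theorem [14], with the reduction of [15], has the following consequence. For every $\eta>0$, it is NP-hard to distinguish graphs with four disjoint independent sets, each of relative size at least $1/4-\eta$, from graphs with no independent set of relative size $\eta$.

## IV. New Protocol and New Bounds

### A. New Protocol

A *curve* is a nondecreasing function $N:[0,1]\to[0,\infty]$. It is **admissible** if

$$J(N)\triangleq\int_0^1\frac{dv}{v+N(v)}\le\ln A .$$

One should read $N(v)$ as the variance of an unbiased estimate of a client's vector, available when the server can already predict that vector within squared distance $v$. This condition is not new in itself. After the substitution $1/D=1/v+1/N$, it is a continuous form of the Gaussian Heegard–Berger region [8], [9, eqs. (61)–(62)].

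For $\kappa>0$, put $N^\kappa=(1+\kappa)N+\kappa$. Comparing integrands gives

$$J(N^\kappa)\le \frac{J(N)}{1+\kappa},\qquad J(\min\{N,N'\})\le J(N)+J(N').\tag{4}$$

The protocol is built from the following quantizer, a worst-case version of the Wyner–Ziv code in [10].

**Lemma 2.** *Let $w,\sigma>0$ and $0<\gamma<1$. There is a quantizer $Q(w,\sigma)$ with shared randomness whose encoder maps any $x$ to a vector $u$ with $u-x\sim\mathcal N(\sigma)$, and to a message of*

$$\Big\lceil\frac d{2\ln2}\big(\ln(1+w/\sigma)+6\gamma\big)\Big\rceil$$

*bits. Given the message and any fixed $h$ with $\|x-h\|^2\le(1+\gamma)w$, the decoder recovers $u$ except with probability $8e^{-c_0\gamma^2d}+e^{-\gamma d}$.*

*Proof.* See Appendix A. ∎

The parameters of the protocol are admissible curves $N_1,\dots,N_n$, numbers $\kappa,\gamma\in(0,1)$ and $N_0>0$, and an integer $L\ge5$. Put $\eta=1/L$ and $s=\lceil N_0/\eta\rceil$. For $0\le\ell\le L$, define

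$$w_\ell=(\ell+7)\eta,\qquad\lambda_{i,\ell}=\frac1{N_i^\kappa(\ell\eta)},\qquad\omega_{i,\ell}=\lambda_{i,\ell}-\lambda_{i,\ell+1},$$

with $\lambda_{i,L+1}=0$. Every use of Lemma 2 has independent randomness. Layers with $\omega_{i,\ell}=0$ are skipped.

**Algorithm 1.**

*Client $i$ sends the following parts together.*

1. A *pilot*: it applies $Q(1,N_0)$ to $x_i$, producing $\tilde x_i$.
2. *Layers* $\ell=0,\dots,L$: it applies $Q\big(w_\ell/(1+w_\ell\lambda_{i,\ell+1}),\,1/\omega_{i,\ell}\big)$ to $x_i$, producing $u_{i,\ell}$.

*The server proceeds as follows.*

3. Decode every $\tilde x_i$ using $y_i$.
4. The *candidates* for Client $i$ are $y_i$ and the averages $\frac1s\sum_{j\in S}\tilde x_j$ over all $S\subset[n]$ with $|S|=s$. Let $h_i$ be the candidate nearest to $\tilde x_i$. Put $\hat v_i=\|\tilde x_i-h_i\|^2-N_0$, and let $\ell_i$ be $\lfloor\hat v_i/\eta\rfloor-2$, clipped to $\{0,\dots,L\}$.
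5. For $\ell=L,L-1,\dots,\ell_i$, decode $u_{i,\ell}$ using
$$h_{i,\ell}=\frac{h_i+w_\ell\sum_{k>\ell}\omega_{i,k}u_{i,k}}{1+w_\ell\lambda_{i,\ell+1}}.$$
6. Put $\hat x_i=\lambda_{i,\ell_i}^{-1}\sum_{\ell\ge\ell_i}\omega_{i,\ell}u_{i,\ell}$, or $\hat x_i=y_i$ if $\lambda_{i,\ell_i}=0$. Output the projection of $\frac1n\sum_i\hat x_i$ onto the unit ball around $\bar y=\frac1n\sum_i y_i$.

Thus the single predecessor in a chain is replaced by an average of $s$ coarse estimates, selected after the messages arrive. We make no claim of computational efficiency for this protocol.

### B. New Bounds on the MSE

Let $\mathcal V_s$ be the set of $v\in\prod_i[0,\Delta_i^2]$ such that

$$v_i+\frac1s\sum_{j\in S}v_j\le\frac1s\sum_{j\in S}\Delta_{ij}^2\qquad\text{whenever }|S|=s,\ i\notin S.\tag{5}$$

For $s=1$ this says $v_i+v_j\le\Delta_{ij}^2$. Define

$$\Gamma_s=\inf_{N_1,\dots,N_n\text{ admissible}}\ \sup_{v\in\mathcal V_s}\ \frac1n\sum_iN_i(v_i),\qquad \Gamma_{\rm WZ}=\frac{\sum_i\Delta_i^2}{n(A-1)}.$$

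For $\nu\in[0,1]$, the *one-step curve* equal to $\nu/(A-1)$ on $[0,\nu]$ and to $\infty$ elsewhere is admissible. Hence

$$\Gamma_1\le\Gamma_s\le\Gamma_{\rm WZ}\le1/(A-1).\tag{6}$$

**Theorem 2 (minimax error).** *For all $R,\varepsilon>0$ there are constants $s$ and $C$ such that, if $n\ge C$ and $d\ge C\ln n$, every profile satisfies*

$$\Gamma_1-\varepsilon\le n\mathcal E^*\le\Gamma_s+\varepsilon .$$

*If the profile is also $t$-grouped with $t\ge C$, then $|n\mathcal E^*-\Gamma_1|\le2\varepsilon$.*

The next three theorems evaluate $\Gamma_1$. Through Theorem 2, they give lower bounds for all profiles and leading constants for large groups.

**Theorem 3 (region of improvement).** *We have $\Gamma_1=\Gamma_{\rm WZ}$ if and only if there are jointly distributed random variables $W_1,\dots,W_n$, each with distribution function*

$$F(w)=\frac{Aw}{1+(A-1)w},\qquad 0\le w\le1,$$

*such that $\Delta_i^2W_i+\Delta_j^2W_j\le\Delta_{ij}^2$ almost surely for all $i\ne j$.*

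Taking all $\Delta_{ij}=\infty$ shows that $\Gamma_{\rm WZ}$ is the optimal constant when pairwise distances are ignored. A gap $\Gamma_{\rm WZ}-\Gamma_1>0$ cannot shrink when all group sizes are multiplied by an integer, because each copy of the profile can reuse the same curves.

**Theorem 4 (nearest neighbors).** *Let $\nu_i=\min\{\Delta_i^2,\min_{j\ne i}\Delta_{ij}^2\}$ and $\Gamma_{\rm NN}=\frac{1}{n(A-1)}\sum_i\nu_i$. Let $\chi$ be the fractional chromatic number of the graph $H$ of pairs with $\Delta_{ij}^2<\nu_i+\nu_j$. Then*

$$\Big(1-\frac{(\sqrt{\chi-1}-2^R)_+^2}{2\chi}\Big)\Gamma_{\rm NN}\le\Gamma_1\le\Gamma_{\rm NN}.$$

*In particular, $\Gamma_1\ge\Gamma_{\rm NN}/2$ always, and $\Gamma_1=\Gamma_{\rm NN}$ if $\chi\le4^R+1$.*

Now let $G$ be a graph on $[k]$ without isolated vertices, and let $0<\delta<\sqrt2$. A **$(G,\delta)$-profile** has $t\ge1$ clients at each vertex and all $\Delta_i=1$. It has $\Delta_{ij}=\delta$ for clients at adjacent vertices, and $\Delta_{ij}\ge\sqrt2$ for all other pairs. For $b,g>0$ and $q\in[0,1]$, define

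$$\phi_{b,g}(q)=\frac{b+g-\big(\sqrt{g(1-q)}-\sqrt{Abq}\,\big)_+^2}{A-1}.$$

**Theorem 5 (graphs).** *For a $(G,\delta)$-profile, with $b=\delta^2/2$ and $g=\min\{b,1-b\}$,*

$$\Gamma_1=\max_{q\in\mathrm{STAB}(G)}\frac1k\sum_{a=1}^k\phi_{b,g}(q_a).\tag{7}$$

**Corollary 1 (coloring threshold).** *Fix $G,\delta,R$, and let $t\to\infty$ and $d/\ln n\to\infty$. Then $n\mathcal E^*$ converges to (7). The limit is smaller than $\Gamma_{\rm WZ}$ if and only if*

$$\delta<1\qquad\text{or}\qquad\chi_f(G)>1+\frac{4^R\delta^2}{2-\delta^2}.$$

*For $\delta=1$, the condition is $\chi_f(G)>4^R+1$.*

**Theorem 6 (hardness).** *Fix a rational $R>0$ and a number $M$ with*

$$1\le M<2-\tfrac14(\sqrt3-2^R)_+^2 .$$

*Given $d$ and a profile with $\Delta_i=1$ and $\Delta_{ij}\in\{1,2\}$, it is NP-hard to output a number in $[\mathcal E^*,M\mathcal E^*]$. For any constant $C$, this remains true for $C$-grouped profiles with $d\ge C\ln n$.*

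**Remark 1.** Suppose that finite pairwise bounds occur only between groups that are adjacent in a forest, as in a system of chains of groups. Then $H$ is bipartite, so $\Gamma_1=\Gamma_{\rm NN}$. For large groups, errors therefore do not accumulate along a chain. For two groups with parameters $(\Delta_j,\Delta_{ji},\Delta_i)$, the exact region of improvement is

$$\Delta_{ji}<\max\{\Delta_j,\Delta_i\}.$$

Unlike $\mathcal R_2$ in [1], it does not shrink with $n$, and it allows $\Delta_j=\Delta_i$.

**Remark 2.** Take $r=d$, $\delta=1$, and $G$ complete on $k\ge2$ vertices. The function $\phi_{b,g}$ is concave and nondecreasing (Lemma 4 below), so the maximum in (7) is at $q_a=1/k$. Thus

$$n\mathcal E^*\to\frac13\Big(1-\frac{(\sqrt{k-1}-2)_+^2}{2k}\Big).$$

Five mutually close groups give no first-order gain, while six do. This example also attains the lower bound in Theorem 4.

**Remark 3.** The lower bound depends on there being only one round. Suppose the server may return $\ell_i$ after receiving the pilots. Client $i$ can then send the single layer $Q(w_{\ell_i},w_{\ell_i}/(A'-1))$, with $A'$ slightly below $A$. The analysis in Section V-B gives

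$$n\mathcal E_\pi\le\sup_{v\in\mathcal V_s}\frac1n\sum_i\frac{v_i+7\eta}{A'-1}+o(1).$$

When $G$ is one edge and $\delta=1$, averaging (5) gives $\frac1n\sum_i v_i\le\frac12$. A constant number of feedback bits per client therefore reduces the error by a factor arbitrarily close to 2, although all distance bounds were known in advance.

**Remark 4.** The threshold in Theorem 6 exceeds $1.86$ for every $R$. It equals 2 for $R\ge\log_43$, which includes $r=d$, and there Theorems 2 and 4 show that it is sharp for large groups. The same reduction gives the threshold 2 for $R\ge1/2$ from the recent preprint [17], and for all $R$ under the Unique Games Conjecture [16]. The theorem concerns computing the optimal error. It does not assert that finding a good protocol is hard.

## V. Proof of Theorem 2

### A. Lower Bound

We first attach an admissible curve to an arbitrary encoder.

**Lemma 3.** *Let $(B_t)$ be a Brownian motion with $B_t\sim\mathcal N(t)$, independent of $U$. Let $T>1$, and let $m=\Psi(B_T,U)$ have $r$ bits. For $v\in(0,1]$, define*

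$$D(v)=\mathbb E\big\|B_T-\mathbb E[B_T\mid m,B_{T-v},U]\big\|^2,\qquad\frac1{N(v)}=\frac1{D(v)}-\frac1v,$$

*and put $N(0)=0$. Then $N$ is an admissible curve.*

*Proof.* See Appendix B. ∎

We next use random inputs that are independent given a weak common signal. This device comes from the CEO problem [11] and the lower bound of [3]. Here the strength of the signal at each client is tuned to that client's curve.

Fix a protocol $\pi$. We may assume that its output lies in the unit ball around $\bar y$, since this ball contains $\bar x$ under (1). Fix $\kappa\in(0,1)$, and put

$$K=\frac2{\kappa\ln A},\qquad\sigma=\frac\kappa{K^2},\qquad\rho=(1+\kappa)^{-2}.$$

Let $\tau$ be the largest total variation distance between $\mathcal N(T_1)$ and $\mathcal N(T_2)$ for $T_1,T_2\in[T-1,T+1]$. Choose $T$, depending on $d$, so large that $(1+K)^2\tau\le\kappa$. Let $N_i$ be the curve of $\Psi_i$ from Lemma 3, and put

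$$a_i(v)=\min\{N_i(v),K\sqrt v\}.$$

*Step 1: the inputs.* Fix $v\in\rho\mathcal V_1$, and abbreviate $a_i=a_i(v_i)$. Draw independently $Y\sim\mathcal N(T)$, $\theta\sim\mathcal N(\sigma)$ and $z_i\sim\mathcal N(v_i)$. Set

$$y_i=Y,\qquad x_i=Y+a_i\theta+z_i .$$

We have $a_i^2\sigma\le\kappa v_i$ and $(a_i-a_j)^2\le a_i^2+a_j^2$. Hence $x_i-y_i$ and $x_i-x_j$ are isotropic Gaussians with second moments at most $\Delta_i^2/(1+\kappa)$ and $\Delta_{ij}^2/(1+\kappa)$, respectively. By (3), condition (1) fails with probability at most $4n^2e^{-c_0\kappa^2d}$.

Let $e=\hat{\bar x}-\bar x$. Since $\|e\|\le1+\|\bar x-Y\|$ and $\mathbb E\|\bar x-Y\|^4\le3$, we have $\mathbb E\|e\|^4\le32$. Cauchy–Schwarz on the failure event gives

$$\mathbb E\|e\|^2\le\mathcal E_\pi+12n\exp(-c_0\kappa^2d/2).\tag{8}$$

*Step 2: what each message leaves unknown.* Let $\mathcal F$ be generated by $(m_1,\dots,m_n,Y,\theta,U)$. Put

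$$\tilde z_i=z_i-\mathbb E[z_i\mid\mathcal F],\qquad D_i=\mathbb E\|\tilde z_i\|^2.$$

Given $(Y,\theta,U)$, the pairs $(z_i,m_i)$ are independent. It follows that

$$\mathbb E\langle z_j,\tilde z_i\rangle=\mathbb E\langle\tilde z_j,\tilde z_i\rangle=D_i\mathbf 1_{\{i=j\}}.\tag{9}$$

It also follows that $D_i=\mathbb Ef_i(Y+a_i\theta)$, where $f_i(\mu)\in[0,v_i]$ is the minimum MSE for estimating $z_i$ from $(\Psi_i(\mu+z_i,U),U)$.

The quantity $D(v_i)$ of Lemma 3 is $\mathbb Ef_i(B_{T-v_i})$. The laws of $Y+a_i\theta$ and $B_{T-v_i}$ are within total variation distance $\tau$. Since $a_i\le N_i(v_i)$, for $v_i>0$ we obtain

$$D_i\ge\frac{v_ia_i}{v_i+a_i}-v_i\tau.\tag{10}$$

*Step 3: the error of the mean.* In this step we omit clients with $v_i=0$ from all sums; they have $a_i=0$ and $x_i=Y$. Put $k_i=a_i/v_i$, and define

$$\zeta=\sum_ik_iz_i-\frac\theta\sigma,\qquad Z=\zeta-\sum_i(1+k_i)\tilde z_i .$$

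The cross-covariance of $\zeta$ and $x_j$ is $(a_j-a_j)I/d=0$. By joint Gaussianity, $\zeta$ is independent of $(\boldsymbol x,Y,U)$, so $\mathbb E\langle e,\zeta\rangle=0$.

The vector $ne+\sum_i z_i$ is $\mathcal F$-measurable. Therefore (9) gives

$$\mathbb E\langle ne,Z\rangle=\sum_i(1+k_i)D_i,\qquad \mathbb E\|Z\|^2=\frac1\sigma+\sum_i\big(k_i^2v_i+(1-k_i^2)D_i\big).$$

Now use $\|ne\|^2\ge2\langle ne,Z\rangle-\|Z\|^2$, then (10), and finally $(1+k_i)^2v_i\le(1+K)^2$. This yields

$$n^2\mathbb E\|e\|^2\ge\sum_i\big((1+k_i)^2D_i-k_i^2v_i\big)-\frac1\sigma\ge\sum_ia_i-n\kappa-\frac1\sigma.\tag{11}$$

*Step 4: comparison with $\Gamma_1$.* If $C$ is large in terms of $\kappa$ and $R$, then (8) and (11) imply

$$\sup_{v\in\mathcal V_1}\frac1n\sum_ia_i(\rho v_i)\le n\mathcal E_\pi+3\kappa .$$

Let $\hat N_i(v)=a_i(\rho v)/\rho$. A change of variable and (4) give

$$J(\hat N_i)\le J(a_i(\cdot))\le\ln A+2/K=(1+\kappa)\ln A.$$

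So $\hat N_i^\kappa$ is admissible, and

$$\Gamma_1\le(1+\kappa)^3(n\mathcal E_\pi+3\kappa)+\kappa.$$

In view of (6), taking $\kappa$ small in terms of $R$ and $\varepsilon$ proves the lower bound.

### B. Upper Bound

Run Algorithm 1 with curves whose objective in the definition of $\Gamma_s$ is at most $\Gamma_s+\kappa$. None of the parameter choices below depends on the curves or the profile.

*Step 1: message length.* The logarithmic terms of Lemma 2, summed over the layers of Client $i$, equal

$$\begin{aligned}\sum_{\ell=0}^L\ln\frac{1+w_\ell\lambda_{i,\ell}}{1+w_\ell\lambda_{i,\ell+1}}&=\ln(1+w_0\lambda_{i,0})+\sum_{\ell=1}^L\ln\frac{1+w_\ell\lambda_{i,\ell}}{1+w_{\ell-1}\lambda_{i,\ell}}\\&\le\frac{7\eta}\kappa+\sum_{\ell=1}^L\frac\eta{w_{\ell-1}+N_i^\kappa(\ell\eta)}\le\frac{7\eta}\kappa+\frac{\ln A}{1+\kappa}.\end{aligned}$$

The last sum is at most $J(N_i^\kappa)$ because $w_{\ell-1}\ge\ell\eta$ and the curve is nondecreasing. Including the pilot, the number of bits is at most

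$$\frac d{2\ln2}\Big(\frac{\ln A}{1+\kappa}+\frac{7\eta}\kappa+\frac1{N_0}+6\gamma(L+2)\Big)+L+2 .$$

Given $\kappa$, choose $L$ and $N_0$ large and then $\gamma$ small, so that the bracket is less than $\ln A$. The message then fits in $r$ bits for large $d$. These choices also fix $s$.

*Step 2: the prediction errors lie in $\mathcal V_s$.* Fix inputs satisfying (1). Put $\mu_S=\frac1s\sum_{j\in S}x_j$ and

$$v_i=\min\Big\{\|x_i-y_i\|^2,\ \min_{|S|=s}\|x_i-\mu_S\|^2\Big\},$$

where $S$ may contain $i$. Clearly $v_i\le\Delta_i^2$. For $i\notin S$, the variance identity gives

$$\frac1s\sum_{j\in S}\|x_i-x_j\|^2=\|x_i-\mu_S\|^2+\frac1s\sum_{j\in S}\|x_j-\mu_S\|^2\ge v_i+\frac1s\sum_{j\in S}v_j.$$

Thus $v\in\mathcal V_s$.

*Step 3: choice of the layers.* We first analyze an ideal server that is handed the encoders' vectors $\tilde x_i$ and $u_{i,\ell}$.

For a candidate $h$ of Client $i$, let $h^0$ be its noiseless version, namely $y_i$ or $\mu_S$. Put $E_h=\|x_i-h^0\|^2$. Both $\tilde x_i-h$ and $x_i-h$ equal $x_i-h^0$ plus isotropic Gaussian noise. In the first, the noise has second moment $N_0$ or $N_0(1\pm1/s)$. In the second, it has second moment at most $N_0/s\le\eta$.

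Apply (3) with $\xi=\eta/(2+2N_0)$ to all these vectors. Outside an event of probability $8n(1+n^s)e^{-c_0\xi^2d}$, the following hold for all clients and candidates:

- If $E_h\le2$, then $\big|\|\tilde x_i-h\|^2-N_0-E_h\big|\le2\eta$ and $\|x_i-h\|^2\le E_h+2\eta$.
- If $E_h>2$, then $\|\tilde x_i-h\|^2-N_0\ge2-2\eta$.

Call such pilots *good*. Some candidate has $E_h=v_i\le1$, so good pilots give $\hat v_i\le v_i+2\eta<2-2\eta$. The selected candidate therefore falls under the first case, and $\|x_i-h_i\|^2\le\hat v_i+4\eta$. By the definition of $\ell_i$,

$$\ell_i\eta\le v_i,\qquad\|x_i-h_i\|^2\le w_{\ell_i}.\tag{12}$$

*Step 4: the error.* Condition on good pilots. The indices $\ell_i$ are now fixed. The ideal errors $\hat x_i-x_i$ are independent and centered, with second moments

$$1/\lambda_{i,\ell_i}\le N_i^\kappa(v_i)<\infty .$$

It remains to compare the real server with the ideal one. For $\ell\ge\ell_i$, the ideal vector $h_{i,\ell}-x_i$ is a fixed vector plus isotropic Gaussian noise, and it is independent of the randomness of layer $\ell$. By (12), its second moment is at most

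$$\frac{w_\ell+w_\ell^2\lambda_{i,\ell+1}}{(1+w_\ell\lambda_{i,\ell+1})^2}=\frac{w_\ell}{1+w_\ell\lambda_{i,\ell+1}}.$$

So (3) and Lemma 2 show that this layer is decoded correctly except with exponentially small probability. Lemma 2 gives the same conclusion for the pilots.

By a union bound, the pilots are good and the two servers agree, except with probability $p\le C'n^{s+1}e^{-c'd}$. Here $C'$ and $c'>0$ depend only on $R$ and $\kappa$. The final projection never increases the error, and it keeps the squared error at most 4. Hence

$$n\mathcal E_\pi\le(1+\kappa)(\Gamma_s+\kappa)+\kappa+4np.$$

Taking $\kappa$ small and then $C$ large proves the upper bound.

### C. Large Groups

Let the profile be $t$-grouped with $t>s$, and let $v\in\mathcal V_s$. Define $v_i'$ to be the $(s+1)$-th largest value of $v$ in the group of $i$.

Given $i\ne j$, choose a client $i'$ among the top $s+1$ in the group of $i$. Choose a set $S\not\ni i'$ of $s$ clients among the top $s+1$ in the group of $j$. Then (5) gives $v_i'+v_j'\le\Delta_{ij}^2$. Hence $v'\in\mathcal V_1$. Moreover, $v_i\le v_i'$ for all but at most $sn/t$ clients.

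Take curves $N_i$ within $\kappa$ of optimal for $\Gamma_1$, and put $K'=1/(\kappa\ln A)$. By (4), the curves $(\min\{N_i,K'\})^\kappa$ are admissible. They give

$$\Gamma_s\le(1+\kappa)\big(\Gamma_1+\kappa+K's/t\big)+\kappa .$$

This is at most $\Gamma_1+\varepsilon$ for small $\kappa$ and large $t$. ∎

## VI. Proofs of Theorems 3–6

We need the following facts about a single curve. Part (a) is related to the conditions for single-layer optimality in [9].

**Lemma 4.** *Let $N$ be admissible, let $0<g\le b$ with $b+g\le1$, and let $q\in[0,1]$.*

*(a) If $W$ has distribution function $F$ and $\nu\in[0,1]$, then $\mathbb EN(\nu W)\ge\nu/(A-1)$.*

*(b) For $p\in(0,1]$, put*

$$\alpha(p)=\frac{b+gp}{A-1},\qquad\beta(p)=\frac{b+g+Ab(1/p-1)}{A-1}.$$

*The function equal to $\alpha(p)$ on $[0,b]$, to $\beta(p)$ on $(b,b+g]$ and to $\infty$ elsewhere is an admissible curve. Moreover,*

$$\phi_{b,g}(q)=\inf_{0<p\le1}\big[(1-q)\alpha(p)+q\beta(p)\big].$$

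*In particular, $\phi_{b,g}$ is positive, concave and nondecreasing.*

*(c) If $X$ is uniform on $[0,1]$, then, with the convention $0\cdot\infty=0$,*

$$(1-q)\,\mathbb EN(b-gX)+q\,\mathbb EN(b+gX)\ge\phi_{b,g}(q).$$

*Proof.* See Appendix C. ∎

### A. Proof of Theorem 3

If the variables exist, then $(\Delta_i^2W_i)_i\in\mathcal V_1$ almost surely. Lemma 4(a) gives $\Gamma_1\ge\Gamma_{\rm WZ}$, and (6) gives equality.

Suppose they do not exist. We use the standard separation argument for prescribed marginals [18]. Clients with $\Delta_i=0$ contribute nothing, so we omit them from the sums.

The tuples of marginals of probability measures on $\mathcal V_1$ form a convex, weak-* compact set. It does not contain the tuple of laws of $\Delta_i^2W$, where $W\sim F$. By the Hahn–Banach theorem, there are continuous functions $f_i$ on $[0,\Delta_i^2]$ with

$$\max_{v\in\mathcal V_1}\sum_if_i(v_i)<\sum_i\mathbb Ef_i(\Delta_i^2W).$$

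Replace $f_i(v)$ by $\max_{u\le v}f_i(u)$. The left side is unchanged, because $\mathcal V_1$ is closed under decreasing coordinates toward zero. The right side does not decrease. After adding constants, we may therefore assume that each $f_i$ is nondecreasing, that the left side is negative, and that every $\mathbb Ef_i(\Delta_i^2W)$ is positive.

Put $c_i=\Delta_i^2/(A-1)$. Let $N_i=c_i+\xi f_i$ on $[0,\Delta_i^2]$, and $N_i=\infty$ elsewhere. At $\xi=0$ we have $J(N_i)=\ln A$. The density of $\Delta_i^2W$ is proportional to $(v+c_i)^{-2}$, so

$$\frac{d}{d\xi}J(N_i)\Big|_{\xi=0}=-\int_0^{\Delta_i^2}\frac{f_i(v)}{(v+c_i)^2}\,dv<0 .$$

For small $\xi>0$ these curves are admissible, and their objective is less than $\Gamma_{\rm WZ}$. ∎

### B. Proof of Theorem 4

Every $v\in\mathcal V_1$ has $v_i\le\nu_i$, so one-step curves give the upper bound.

For the lower bound, take a random independent set $\mathcal I$ of $H$ with $\Pr(i\in\mathcal I)=1/\chi$ for all $i$. Independently, take $X$ uniform on $[0,1]$. Set $v_i=\nu_i(1+X)/2$ for $i\in\mathcal I$, and $v_i=\nu_i(1-X)/2$ otherwise.

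On an edge of $H$, we have $v_i+v_j\le\max\{\nu_i,\nu_j\}\le\Delta_{ij}^2$. For any other pair, $v_i+v_j\le\nu_i+\nu_j\le\Delta_{ij}^2$. Thus $v\in\mathcal V_1$. For each $i$ with $\nu_i>0$, apply Lemma 4(c) with $b=g=\nu_i/2$ and $q=1/\chi$, and sum. ∎

### C. Proofs of Theorem 5 and Corollary 1

Given $q\in\mathrm{STAB}(G)$, draw an independent set with marginals $q$, and an independent uniform $X\in[0,1]$. Give the clients at its vertices the value $v_i=b+gX$, and all other clients the value $v_i=b-gX$. Then $v\in\mathcal V_1$, so Lemma 4(c) proves "$\ge$" in (7).

Conversely, give each client at vertex $a$ the curve of Lemma 4(b) with parameter $p_a$. Let $v\in\mathcal V_1$. Since $G$ has no isolated vertices, $v_i\le\min\{1,\delta^2\}=b+g$ for all $i$. The vertices that have a client with $v_i>b$ form an independent set. Consequently,

$$\Gamma_1\le\inf_{p\in(0,1]^k}\ \max_{q\in\mathrm{STAB}(G)}\frac1k\sum_a\big[(1-q_a)\alpha(p_a)+q_a\beta(p_a)\big].$$

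The objective is continuous, convex in $p$ and affine in $q$, and $\mathrm{STAB}(G)$ is compact. Sion's minimax theorem [19] lets us exchange the infimum and the maximum. Lemma 4(b) then proves "$\le$".

The convergence in Corollary 1 follows from Theorem 2. The value (7) equals $1/(A-1)$ exactly when $b+g=1$ and some $q\in\mathrm{STAB}(G)$ has $q_a\ge g/(g+Ab)$ for all $a$. These conditions say that $\delta\ge1$ and $\chi_f(G)\le1+Ab/(1-b)$. ∎

### D. Proof of Theorem 6

Fix a small $\eta>0$, and take an instance of the almost coloring problem of Section III. We may assume that it has at least $1/\eta$ vertices. Add one vertex adjacent to all the others, and call the resulting graph $G$.

Form the $(G,1)$-profile with $t$ clients per vertex and $\Delta_{ij}=2$ for nonadjacent pairs. Write $\phi=\phi_{1/2,1/2}$.

In the first case of the coloring problem, choose one of the four independent sets uniformly. This gives $q_a=1/4$ on at least a $1-5\eta$ fraction of the vertices, so $\Gamma_1\ge(1-5\eta)\phi(1/4)$.

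In the second case, every $q\in\mathrm{STAB}(G)$ has average at most $\eta$. Concavity and monotonicity give $\Gamma_1\le\phi(\eta)$.

As $\eta\to0$, the ratio of these two bounds tends to

$$\frac{\phi(1/4)}{\phi(0)}=2-\tfrac14(\sqrt3-2^R)_+^2>M.$$

Fix $\eta$ and $\varepsilon$ such that $(1-5\eta)\phi(1/4)-2\varepsilon>M(\phi(\eta)+2\varepsilon)$. Take an integer $t$ at least as large as both the prescribed constant and the constant of Theorem 2, and put $d=\lceil t\ln n\rceil$. The instance has polynomial size, and any number in $[\mathcal E^*,M\mathcal E^*]$ distinguishes the two cases. ∎

## VII. Conclusion

For large groups of clients, at a fixed rate and in high dimension, we determined the leading constant of the minimax error in the model of Liang and Wu. We also found the exact region in which pairwise distances lower it. Colorings and independent sets are familiar in zero-error source coding [12], [13], where the vertices are source symbols. Here they govern a squared-error problem, and the vertices are clients.

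Without large groups, both bounds of Theorem 2 remain valid, but we have not shown that they meet. The exact constant for sparse profiles of individual clients, and at rates that vanish with $d$, is not determined here.

## Appendix

### A. Proof of Lemma 2

Let $k$ be the stated number of bits. Apply Lemma 1 on $\mathbb R^d\times\{0,1\}^k$, with $\mu$ the product of Lebesgue and counting measure. Let $P_x$ be the law of $x+\mathcal N(\sigma)$, and let $Q_h$ be the law of $h+\mathcal N(w+\sigma)$.

The encoder computes $(u,m)=\tilde U_{P_x\times\mathrm{Unif}}$ and sends $m$. The decoder returns the first component of $\tilde U_{Q_h\times\delta_m}$, where $\delta_m$ is the point mass at $m$. Apply Lemma 1 separately for each possible value of $m$. Given $(u,m)$, the failure probability is then at most $2^{-k}\frac{dP_x}{dQ_h}(u)$.

With $z=u-x$, we have

$$\frac2d\ln\frac{dP_x}{dQ_h}(u)=\ln\Big(1+\frac w\sigma\Big)-\frac{\|z\|^2}\sigma+\frac{\|x-h+z\|^2}{w+\sigma}.$$

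By (3), except with probability $8e^{-c_0\gamma^2d}$, the last two terms sum to at most $-(1-\gamma)+(1+\gamma)^2\le4\gamma$. In that case $2^{-k}\frac{dP_x}{dQ_h}(u)\le e^{-\gamma d}$. ∎

### B. Proof of Lemma 3

Clearly $D(v)\le v$. Also $D(v)>0$: given $(B_{T-v},U)$, the vector $B_T$ has a density, while its estimate takes finitely many values. So $N$ is well defined.

Fix $0<u<v\le1$, and put

$$Z=B_{T-u}-B_{T-v},\qquad V=\frac v{v-u}Z-(B_T-B_{T-v}).$$

The Gaussian vector $V$ is uncorrelated with $B_{T-v}$ and $B_T$. Hence it is independent of $(B_{T-v},B_T,U,m)$. Its second moment is $uv/(v-u)$.

*Monotonicity.* By the Markov property, $D(u)$ is also the minimum MSE given $(m,B_{T-u},B_{T-v},U)$. Two estimates available from these data are $\mathbb E[B_T\mid m,B_{T-v},U]$ and

$$B_{T-v}+\frac v{v-u}Z=B_T+V.$$

Their errors are orthogonal. Weighting them inversely to their MSEs gives

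$$\frac1{D(u)}\ge\frac1{D(v)}+\frac1u-\frac1v .$$

This says that $N(u)\le N(v)$.

*The integral.* Since $V$ is independent of $(m,B_{T-v},U)$,

$$\mathbb E\big\|\mathbb E[Z\mid m,B_{T-v},U]\big\|^2=\frac{(v-u)^2}{v^2}\big(v-D(v)\big)=\frac{(v-u)^2}{v+N(v)}.$$

The vector $Z\sim\mathcal N(v-u)$ is independent of $(B_{T-v},U)$. Gaussians maximize entropy at a given second moment, so, in nats,

$$I(Z;m\mid B_{T-v},U)\ge-\frac d2\ln\Big(1-\frac{v-u}{v+N(v)}\Big)\ge\frac d2\cdot\frac{v-u}{v+N(v)}.$$

By the Markov property, the left side equals $H(m\mid B_{T-v},U)-H(m\mid B_{T-u},U)$. Over any partition of $[u_0,1]$, these differences sum to at most $r\ln2\le\frac d2\ln A$. Refining the partition and then letting $u_0\downarrow0$ gives $J(N)\le\ln A$. ∎

### C. Proof of Lemma 4

For $c>0$, convexity gives

$$\frac1{v+N(v)}\ge\frac1{v+c}-\frac{N(v)-c}{(v+c)^2}.\tag{13}$$

*(a)* We may assume that $\nu>0$ and $\mathbb EN(\nu W)<\infty$. Take $c=\nu/(A-1)$ and integrate (13) over $[0,\nu]$. The first term on the right integrates to $\ln A$, so

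$$\int_0^\nu\frac{N(v)-c}{(v+c)^2}\,dv\ge0.$$

The density of $\nu W$ is proportional to $(v+c)^{-2}$, which proves the claim.

*(b)* We have $\alpha(p)\le\beta(p)$, so the function is a curve. Its value of $J$ is the logarithm of

$$\Big(1+\frac b{\alpha(p)}\Big)\Big(1+\frac g{b+\beta(p)}\Big)=\frac{Ab+gp}{b+gp}\cdot\frac{A(b+gp)}{Ab+gp}=A.\tag{14}$$

Put $P=g(1-q)$ and $Q=Abq$. Then

$$(A-1)\big[(1-q)\alpha(p)+q\beta(p)\big]=b+g-(P+Q-Pp-Q/p).$$

The supremum of the last bracket over $p\in(0,1]$ is $(\sqrt P-\sqrt Q)_+^2$. This proves the formula. It expresses $\phi_{b,g}$ as an infimum of nondecreasing affine functions, each at least $b/(A-1)$, which gives the remaining claims.

*(c)* Let $\bar\alpha\le\bar\beta$ be the averages of $N$ over $[0,b]$ and $[b,b+g]$. Admissibility forces $\bar\alpha>0$. Monotonicity and $g\le b$ give $\mathbb EN(b-gX)\ge\bar\alpha$, while $\mathbb EN(b+gX)=\bar\beta$. It therefore suffices to show that

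$$(1-q)\bar\alpha+q\bar\beta\ge\phi_{b,g}(q).$$

Replacing $N$ on an interval by its average $c$ there does not increase $J$. This is trivial if $c=\infty$. Otherwise it follows from (13), since Chebyshev's integral inequality gives $\int(N-c)(v+c)^{-2}\,dv\le0$ over the interval. Hence

$$\Big(1+\frac b{\bar\alpha}\Big)\Big(1+\frac g{b+\bar\beta}\Big)\le A.\tag{15}$$

In particular, $\bar\alpha\ge b/(A-1)$. Three cases remain.

- If $\bar\alpha\ge(b+g)/(A-1)$, the claim follows from $\bar\beta\ge\bar\alpha\ge\phi_{b,g}(q)$.
- If $\bar\alpha=\alpha(p)$ with $0<p<1$, then (14) and (15) give $\bar\beta\ge\beta(p)$, and part (b) applies.
- If $\bar\alpha=b/(A-1)$, then (15) forces $\bar\beta=\infty$. The claim is trivial for $q>0$. For $q=0$ it holds because $\phi_{b,g}(0)=b/(A-1)$. ∎
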